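# The optimal worst-case convergence factor of parameterized splitting for complex symmetric linear systems with two-sided bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** The parameterized splitting (PS) iteration of Zhang and Zheng solves $(W+iT)u=f$ for symmetric positive definite $W$ and $T$, using exact solves with $W$ and $W+2\alpha TW^{-1}T$. We give a parameterized splitting whose subsystems are built only from known upper and lower bounds, in the semidefinite order, for the real symmetric matrices $W$ and $T$. No definiteness is assumed. Fix the bounds, and consider all systems that obey them or their block diagonal repetitions. Parameters giving convergence on this whole class exist if and only if all its members are nonsingular. In that case the infimum of the convergence factors is the best worst-case factor, per round of matrix–vector products, of any deterministic or randomized algorithm that knows the bounds and otherwise sees $W$ and $T$ only through products. When $T$ is a known symmetric matrix and $W$ lies between two positive multiples of a positive definite matrix, we find this factor in closed form and show that it is attained.

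**Keywords** Complex symmetric linear systems · Parameterized splitting · Optimal parameters · Spectral radius · Lower bounds

**Mathematics Subject Classification** 65F08 · 65F10 · 65Y20

## 1 Introduction

We study the linear system

$$\mathscr Au=f,\qquad \mathscr A=W+iT\in\mathbb C^{n\times n},\tag{1.1}$$

where $W$ and $T$ are real and symmetric. Such systems come from time-harmonic models and from implicit time stepping.

For positive definite $W$ and $T$, Zhang and Zheng [18] introduced the **PS iteration method**. It applies to the real form of (1.1) the splitting matrix

$$\begin{pmatrix}W+2\alpha TW^{-1}T&0\\(1-\alpha)T&\frac12W\end{pmatrix}.\tag{1.2}$$

They proved convergence for $\alpha>1/2$ and chose $\alpha$ from eigenvalue bounds [18, Theorems 2.4 and 2.5].

Two difficulties remain. First, the eigenvalues of the PS iteration matrix are $0$ and $\frac{(2\alpha-1)t-1}{(2\alpha-1)t+1}$, where $t=\mu^2/(1+\mu^2)$ and $\mu$ is an eigenvalue of $W^{-1}T$. Even the best $\alpha$ can therefore give a factor arbitrarily close to $1$. Second, the leading block of (1.2) is the Schur complement of the real form of $W+i\sqrt{2\alpha}\,T$, which is a system of the same kind as (1.1). One would like to build this block from simpler matrices.

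Other methods make different demands.

- The real-valued method of [1], MHSS and PMHSS [2, 3], and GSOR [16] solve systems that contain $W$. Preconditioned GSOR [12] has factor below $3-2\sqrt2$ for $W\succ0$ and $T\succeq0$, using exact solves with $\omega W+T$.
- If $aP\preceq W\preceq bP$ with $P\succ0$ and $a>0$, preconditioned HSS [4, 5] has factor at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa=b/a$. It solves with both $\alpha P+W$ and $\alpha P+iT$.
- Chen and Wei [7] reach the same order $\sqrt\kappa$ of the iteration count without solves that contain $W$.
- Vettenburg and Vellekoop [17] obtain convergence from an approximate operator for accretive systems.

Recent lower bounds for randomized algorithms [6, 9] concern classes described by condition numbers or eigenvalue regions.

In this paper we assume that

$$\mathscr A=\mathscr B+D_1+iD_2,\qquad a_jR_j\preceq D_j\preceq b_jR_j\quad(j=1,2).\tag{1.3}$$

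The complex symmetric matrix $\mathscr B$, the real matrices $R_j\succeq0$ and the real numbers $a_j<b_j$ are known. The real symmetric matrices $D_j$ are used only in products. Any bounds $W_-\preceq W\preceq W_+$ and $T_-\preceq T\preceq T_+$ can be written in this way.

Let $\mathcal C_m$ be the class (1.3) with $\mathscr B$ and $R_j$ replaced by $\mathscr B\otimes I_m$ and $R_j\otimes I_m$. This repetition lets the dimension grow while the spectral data stay fixed. A lower bound needs it, because in a fixed dimension finitely many products reveal $\mathscr A$.

We introduce a stationary *bracketed parameterized splitting* (BPS) iteration and prove the following.

1. There are parameters for which BPS converges on every $\mathcal C_m$ exactly when all members of these classes are nonsingular (Theorem 2.4). This necessary and sufficient condition takes the place of the definiteness assumed in [18].
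2. Under that condition, the infimum $\rho_\star$ of the BPS factors is the optimal worst-case factor on $\bigcup_m\mathcal C_m$ per round of products (Theorem 3.1). This holds for each individual choice of the known matrices. It covers randomized algorithms and allows unlimited computation with the known matrices.
3. Let $T$ be known and let $aP\preceq W\preceq bP$ with $P\succ0$ and $a>0$. Then $\rho_\star$ has a closed form (Theorem 2.5). It never exceeds the HSS bound, although no subsystem contains $W$. It is strictly smaller when $T$ is definite, and for indefinite $T$ it is strictly smaller precisely beyond an explicit threshold.
4. If semidefinite $W$ and $T$ with $W+T\succ0$ are both replaced by spectrally equivalent matrices, there is a sharp bound in terms of the two condition numbers alone (Theorem 2.6).

Several ingredients are borrowed. The contraction argument is of the type used for HSS [4] and for the Eyre–Milton scheme [10]. Acceleration by passing to a larger space appears in the work of Milton [14]. The Hermitian forms below are the $(D,G)$-scalings of robust control, and the case $\rho=1$ of Lemma 2.2 is a version of their known exactness [13]. When $T$ is a multiple of $P$, the factor in Theorem 2.5(i) is the known one for shifted Hermitian matrices [11]. The lower bound uses the chain idea of [15] and the random rotation technique of [8, 9].

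Section 2 describes the method and treats convergence and optimal parameters. Section 3 proves the lower bound. Section 4 evaluates the factors for model problems, and Sect. 5 concludes.

## 2 The BPS iteration method

Put $z_1=1$ and $z_2=i$. An index $j$ with $R_j=0$ is omitted everywhere, and we assume that at least one index remains. We also assume that the midpoint of the class,

$$\mathscr A_0=\mathscr B+\tfrac12\sum_jz_j(a_j+b_j)R_j,$$

is nonsingular. For $R\succeq0$ write $\|u\|_R^2=u^*Ru$. Unmarked norms are Euclidean.

Let $t_{j0}=a_j$, $t_{j1}=b_j$ and

$$E_{j0}=\frac{b_jR_j-D_j}{b_j-a_j}\succeq0,\qquad E_{j1}=\frac{D_j-a_jR_j}{b_j-a_j}\succeq0 .$$

Then $R_j=\sum_lE_{jl}$ and $D_j=\sum_lt_{jl}E_{jl}$. For complex parameters $\zeta_j$, put $\delta_{jl}=t_{jl}-\zeta_j$. We obtain the splitting

$$\mathscr A=\mathscr M+\sum_{j,l}z_j\delta_{jl}E_{jl},\qquad \mathscr M=\mathscr B+\sum_jz_j\zeta_jR_j .\tag{2.1}$$

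**The BPS Iteration Method.** Choose complex relaxation parameters $\omega_{jl}$ and initial vectors $u_{jl}^{(0)}$. For $k=0,1,2,\dots$ compute

$$\begin{cases}\mathscr Mu^{(k+1)}=f-\sum_{j,l}z_j\delta_{jl}E_{jl}u_{jl}^{(k)},\\[2pt] u_{jl}^{(k+1)}=(1-\omega_{jl})u_{jl}^{(k)}+\omega_{jl}u^{(k+1)}.\end{cases}\tag{2.2}$$

Denote by $\mathbf L$ the iteration matrix acting on the vectors $u_{jl}$. A step needs one solve with $\mathscr M$ and one product with each $D_j$, applied to $\delta_{j1}u^{(k)}_{j1}-\delta_{j0}u^{(k)}_{j0}$.

Suppose that the known matrices are combinations of real symmetric matrices $P\succ0$ and $Q$. Then a scalar multiple of $\mathscr M$ is either real or equal to $P+i\tilde Q$, where $\tilde Q$ is a real combination of $P$ and $Q$. In the second case, $(P+i\tilde Q)(x+iy)=r_1+ir_2$ is solved by

$$(P+\tilde QP^{-1}\tilde Q)x=r_1+\tilde QP^{-1}r_2,\qquad Py=r_2-\tilde Qx.\tag{2.3}$$

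These are subsystems of the type in (1.2), now formed from $P$ and $Q$.

We choose the parameters by means of Hermitian forms

$$h(v,w)=\varepsilon|w|^2-2\operatorname{Re}(\bar c\,\bar vw)+\beta|v|^2,\qquad \varepsilon,\beta\in\mathbb R,\quad c\in\mathbb C.$$

Write $h(w)=h(1,w)$ and

$$h[u,y]_R=\varepsilon\|y\|_R^2-2\operatorname{Re}(\bar c\,u^*Ry)+\beta\|u\|_R^2 .$$

Suppose that $|c|^2>\varepsilon\beta$, $h(a)<0$ and $h(b)<0$. Then $h$ is negative on an open disc $U_h$ of the Riemann sphere that contains $a$ and $b$. Define

$$s(h)=\frac1{b-a}\sqrt{\frac{h(a)h(b)}{|c|^2-\varepsilon\beta}},\qquad \psi(s)=\sqrt{1+s^2}-s,\qquad q(h)=\psi(s(h))\in(0,1).\tag{2.4}$$

If also $\varepsilon\ge0$, we call $h$ a *circle form* for $[a,b]$. Then $U_h$ is an ordinary disc or a half-plane.

Let

$$\mathcal G=\Big\{(u,(y_j)):\ \mathscr Bu+\sum_jz_jR_jy_j=0\Big\}.$$

A family of circle forms $h_j$ for the intervals $[a_j,b_j]$ is *admissible* if

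$$\sum_jh_j[u,y_j]_{R_j}\ge0\quad\text{on }\mathcal G.\tag{2.5}$$

Its *factor* is $\max_jq(h_j)$. Let $\rho_\star$ be the infimum of these factors, with $\rho_\star=1$ if no admissible family exists. Summing (2.5) over the copies shows that it also holds on the space $\mathcal G_m=\mathcal G\otimes\mathbb C^m$ belonging to $\mathcal C_m$.

**Lemma 2.1** *Let $h$ be as in (2.4). There is a Möbius map $M$ of $U_h$ onto the unit disc with $M(b)=-M(a)=q(h)$. If $U_h\subset U_{h'}$, then $q(h')\le q(h)$. If $h$ is a circle form, then*

$$M(w)=\frac{w-\zeta}{\sigma+\nu(w-\zeta)},\qquad h(v,w)=\gamma\big(|w-\zeta v|^2-|\sigma v+\nu(w-\zeta v)|^2\big),\tag{2.6}$$

*where $\gamma>0$, $\sigma\ne0$ and $|\nu|\le1$.*

*Proof* Map $U_h$ onto the unit disc, send the hyperbolic midpoint of $a$ and $b$ to $0$, and rotate. This gives $M(b)=-M(a)=q$ for some $q\in(0,1)$.

For $x,x'\in\mathbb C^2$, the quantity

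$$\frac{h(x)h(x')}{(|c|^2-\varepsilon\beta)\,|\det(x,x')|^2}$$

is invariant under linear changes of variables and under scaling of $h$, $x$ and $x'$. At $x=(1,a)$, $x'=(1,b)$ it equals $s(h)^2$. For the form $|w|^2-|v|^2$ at $(1,\mp q)$ it equals $(1-q^2)^2/(4q^2)$. Hence $q=q(h)$. Monotonicity follows from the Schwarz–Pick lemma.

If $\varepsilon\ge0$, then $\infty\notin U_h$. So the zero $\zeta$ of $M$ is finite, and $M$ has the stated form. The two Hermitian forms in (2.6) have the same zero circle and the same negative side, so they are positive multiples of each other. Finally, $\varepsilon=\gamma(1-|\nu|^2)$ gives $|\nu|\le1$. ∎

For the next two lemmas we *normalize* the intervals to $[-1,1]$ by the replacements

$$\mathscr B\to\mathscr A_0,\quad D_j\to D_j-\tfrac{a_j+b_j}2R_j,\quad R_j\to\tfrac{b_j-a_j}2R_j,\quad y_j\to\frac{2y_j-(a_j+b_j)u}{b_j-a_j}.$$

The classes $\mathcal C_m$ do not change. By the invariance just used, neither does $\rho_\star$.

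For $0<\rho\le1$ put

$$K=\begin{pmatrix}0&I_2\\0&0\end{pmatrix},\qquad X=\rho K+\rho^{-1}K^T .$$

Then $X^2=I$ and $\|X\|=1/\rho$. Define

$$\mathcal D_\rho=\big\{(\|x\|^2,\ x^*Xx,\ t):\ x\in\mathbb C^4,\ t\le\|Xx\|^2\big\}.$$

This set is a closed cone. It is convex, because $\|x\|^2$, $x^*Xx$ and $\|Xx\|^2$ depend linearly on the Gram matrix of the two halves of $x$, which is an arbitrary positive semidefinite $2\times2$ matrix.

A *witness at level $\rho$* is an element of some normalized $\mathcal G_d$ such that $u\neq0$ and

$$\big(\|u\|_{R_j}^2,\ u^*R_jy_j,\ \|y_j\|^2_{R_j}\big)\in\mathcal D_\rho\quad\text{for all }j.\tag{2.7}$$

Here $R_j$ stands for $R_j\otimes I_d$.

**Lemma 2.2** *Let $0<\rho\le1$. A witness at level $\rho$ exists if and only if $\rho\le\rho_\star$.*

*Proof* Let $h$ be a circle form for $[-1,1]$. Put $q=q(h)$ and $Y=\sigma I+\nu(X-\zeta I)$. Since $X^2=I$ and $M(\pm1)=\pm q$, the matrix $Y$ is nonsingular and $X-\zeta I=qXY$. By (2.6),

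$$h[x,Xx]_I=\gamma\big(q^2\|XYx\|^2-\|Yx\|^2\big).$$

Consequently

$$h[x,Xx]_I<0\ \text{ for all }x\ne0\quad\Longleftrightarrow\quad q(h)<\rho.\tag{2.8}$$

Suppose that a witness exists, with vectors $x_j$ realizing (2.7). Some $x_j$ is nonzero, for otherwise all $R_jy_j$ vanish and hence $u=0$. For circle forms with $q(h_j)<\rho$, the inequalities $\varepsilon_j\ge0$ and (2.8) give

$$\sum_jh_j[u,y_j]_{R_j}\le\sum_jh_j[x_j,Xx_j]_I<0 .$$

Such a family is not admissible. Thus $\rho\le\rho_\star$.

Suppose that no witness exists. Let $\mathcal K$ be the convex hull of the families of triples in (2.7), taken over the elements of $\mathcal G$ with $\sum_j\|y_j\|_{R_j}^2=1$. It is compact, since $u=-\mathscr A_0^{-1}\sum_j z_jR_jy_j$.

A convex combination of $d$ such families comes from one element of $\mathcal G_d$: stack the $d$ elements, multiplied by the square roots of the weights. If all its triples belonged to $\mathcal D_\rho$, then some $x_j$, and hence $u$, would be nonzero. That would be a witness. So $\mathcal K$ is disjoint from $\prod_j\mathcal D_\rho$.

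By separation, there is a real linear functional that is positive on $\mathcal K$ and nonpositive on this cone. It is given by Hermitian forms $h_j$. Nonpositivity on the cone means that $\varepsilon_j\ge0$ and $h_j[x,Xx]_I\le0$ for all $x$.

Add to each $h_j$ a small positive multiple of $|w|^2-2\rho^{-2}|v|^2$. Positivity on $\mathcal K$ persists, while now $\varepsilon_j>0$ and $h_j[x,Xx]_I<0$ for $x\ne0$. Taking for $x$ the eigenvectors of $X$ gives $h_j(\pm1)<0$. Hence the $h_j$ form an admissible family of circle forms. By (2.8) its factor is below $\rho$, so $\rho_\star<\rho$. ∎

**Lemma 2.3** *Suppose that a witness at level $\rho$ exists in $\mathcal G_d$. Then there are real matrices $F_j$ of order $2nd$ and a vector $u_0\neq0$ such that*

$$\Big(\mathscr A_0\otimes I_{2d}+\sum_jz_j(\rho F_j+\rho^{-1}F_j^T)\Big)u_0=0.\tag{2.9}$$

*Moreover, for every real square matrix $S$ with $\|S\|\le1$,*

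$$-R_j\otimes I\preceq F_j\otimes S+F_j^T\otimes S^T\preceq R_j\otimes I.\tag{2.10}$$

*Proof* Fix $j$. Put $v=(R_j^{1/2}\otimes I_d)u$ and $w=(R_j^{1/2}\otimes I_d)y_j$, and let $x$ realize (2.7). The vectors $(v,0)$ and $\big(w,\sqrt{\|Xx\|^2-\|w\|^2}\,\big)$ have the same Gram matrix as $x$ and $Xx$. So a partial isometry maps the first pair to the second. Its restriction $V$ to $\mathbb C^{nd}$ satisfies

$$\|V\|\le1,\qquad Vv=x,\qquad V^*XVv=w.$$

For a complex matrix $Y$, define the real matrix

$$\widehat Y=\operatorname{Re}Y\otimes I_2+\operatorname{Im}Y\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

This operation preserves products, adjoints and norms. For $\phi=(1,-i)^T$ it satisfies $\widehat Y(v\otimes\phi)=Yv\otimes\phi$. Put

$$C_j=R_j^{1/2}\otimes I_{2d},\qquad F_j=C_j\widehat V^T\widehat K\widehat VC_j,\qquad u_0=u\otimes\phi .$$

Then $(\rho F_j+\rho^{-1}F_j^T)u_0=(R_j\otimes I_d)y_j\otimes\phi$. This proves (2.9).

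Since $K^2=0$ and $KK^T+K^TK=I$,

$$(\widehat K\otimes S+\widehat K^T\otimes S^T)^2=\widehat K\widehat K^T\otimes SS^T+\widehat K^T\widehat K\otimes S^TS\preceq I .$$

Together with $\|\widehat V\|\le1$, this proves (2.10). ∎

We can now prove the convergence theorem.

**Theorem 2.4** *Consider the classes (1.3), with $\mathscr A_0$ nonsingular.*

(a) *Let $(h_j)$ be an admissible family with factor $\rho$. Take $\zeta_j,\sigma_j,\nu_j$ from (2.6), and set*

$$\omega_{jl}=\frac{\sigma_j}{\sigma_j+\nu_j\delta_{jl}} .$$

*Then $\mathscr M$ is nonsingular. For every $m$ and every $\mathscr A\in\mathcal C_m$, the matrix $\mathscr A$ is nonsingular and the spectral radius of $\mathbf L$ is at most $\rho<1$. With zero initial vectors and $u_\star=\mathscr A^{-1}f$,*

$$\|u^{(k+1)}-u_\star\|\le C\rho^k\|u_\star\|,\tag{2.11}$$

*where $C$ does not depend on $m$, $\mathscr A$, $f$ or $k$.*

(b) *An admissible family exists if and only if every matrix in $\bigcup_m\mathcal C_m$ is nonsingular.*

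*Proof* (a) Suppose that $\mathscr Mu=0$. Then $(u,(\zeta_ju))\in\mathcal G$, and (2.5) and (2.6) give $R_ju=0$ for all $j$. Hence $\mathscr A_0u=0$, so $u=0$.

Consider one step of (2.2) with $f=0$. Denote the old vectors by $e_{jl}$, the solution of the subsystem by $e$, and the new vectors by $e'_{jl}$. Put

$$d_{jl}=\delta_{jl}e_{jl},\qquad \mathcal E=\sum_{j,l}\gamma_j\|d_{jl}\|^2_{E_{jl}},$$

and define $d'_{jl}$ and $\mathcal E'$ in the same way.

Since $0\preceq E_{jl}\preceq R_j$, there is a vector $d_j$ with $R_jd_j=\sum_lE_{jl}d_{jl}$. For any vector $x$ and scalar $\nu$,

$$\sum_l\|x+\nu d_{jl}\|_{E_{jl}}^2=\|x+\nu d_j\|_{R_j}^2+|\nu|^2\sum_l\|d_{jl}-d_j\|_{E_{jl}}^2.\tag{2.12}$$

The first line of (2.2) says that $(e,(\zeta_je+d_j))\in\mathcal G_m$. By (2.5) and (2.6),

$$\sum_j\gamma_j\|\sigma_je+\nu_jd_j\|_{R_j}^2\le\sum_j\gamma_j\|d_j\|_{R_j}^2.\tag{2.13}$$

The second line says that

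$$d'_{jl}=M_j(t_{jl})\,(\sigma_je+\nu_jd_{jl}),$$

where $|M_j(t_{jl})|\le\rho$. Using (2.12), (2.13) and $|\nu_j|\le1$, we obtain

$$\mathcal E'\le\rho^2\sum_j\gamma_j\Big(\|d_j\|_{R_j}^2+\sum_l\|d_{jl}-d_j\|^2_{E_{jl}}\Big)=\rho^2\mathcal E.\tag{2.14}$$

Let $(e_{jl})$ be an eigenvector of $\mathbf L$ with eigenvalue $\lambda$. If $\mathcal E>0$, then (2.14) gives $|\lambda|\le\rho$. If $\mathcal E=0$, then $e=0$. In that case $\lambda=1-\omega_{jl}=\nu_jM_j(t_{jl})$ for some $j$ and $l$, and again $|\lambda|\le\rho$. By (2.1), a null vector of $\mathscr A$ would give the eigenvalue $1$. So $\mathscr A$ is nonsingular.

The errors satisfy the iteration with $f=0$. From $\mathscr Me=-\sum_jz_jR_jd_j$ we get

$$\|e\|^2\le\|\mathscr M^{-1}\|^2\Big(\sum_j\|R_j\|/\gamma_j\Big)\mathcal E .$$

Initially $\mathcal E\le\sum_j\gamma_j\max_l|\delta_{jl}|^2\,\|R_j\|\,\|u_\star\|^2$. These two bounds and (2.14) give (2.11).

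(b) One implication is contained in (a). If no admissible family exists, then $\rho_\star=1$, and Lemma 2.2 gives a witness at level $1$. Lemma 2.3 with the scalar $S=1$ then gives a singular member of $\mathcal C_{2d}$. ∎

For fixed $\rho$, condition (2.5) and the left side of (2.8) are linear matrix inequalities in at most eight real unknowns. Hence $\rho_\star$ and nearly optimal parameters can be found by bisection.

We next find optimal parameters explicitly. Let $\Gamma_s$ be the ellipse with foci $a,b$ and minor semi-axis $(b-a)s/2$. We use two facts.

**(E1)** If $U_h$ is a half-plane that contains $a,b$ and is bounded by a tangent of $\Gamma_s$, then $s(h)=s$. Indeed, the product of the distances from the foci to a tangent equals the square of the minor semi-axis.

**(E2)** Let $[a,b]=[-1,1]$ and $\rho=\psi(s)$. If $p\in\Gamma_s$ and $t\le1+2s^2$, then $(1,p,t)\in\mathcal D_\rho$. To see this, write $p=(\rho e^{i\theta}+\rho^{-1}e^{-i\theta})/2$ and take $x=(1,0,e^{i\theta},0)^T/\sqrt2$. In particular, $t=|p|^2$ is allowed.

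**Theorem 2.5** *Let $T$ be a known real symmetric matrix, and let $aP\preceq W\preceq bP$ with $P\succ0$ and $0<a<b$. That is, take $\mathscr B=iT$, $R_1=P$ and $R_2=0$. Put $s_0=2\sqrt{ab}/(b-a)$. Then the infimum $\rho_\star$ is attained and equals $\psi(s_\star)$, with $s_\star$ as follows.*

(i) *If $T$ is semidefinite and $\mu$ is the eigenvalue of $P^{-1}T$ of least modulus, then*

$$s_\star=\sqrt{\Big(\frac{|a+i\mu|+|b+i\mu|}{b-a}\Big)^2-1}.$$

*If $T$ is indefinite, let $\mu_-$ be the largest nonpositive and $\mu_+$ the smallest nonnegative eigenvalue of $P^{-1}T$, and put $\eta=|\mu_-\mu_+|$.*

(ii) *If $\eta\le ab$, then $s_\star=s_0$. Equivalently, $\rho_\star=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$.*

(iii) *If $\eta>ab$, then*

$$s_\star=s_0\,\frac{\cos\frac12(\varphi_a-\varphi_b)}{\sqrt{\cos\varphi_a\cos\varphi_b}}>s_0,\qquad\text{where }\ \varphi_t=\arctan\frac{\eta-t^2}{(\mu_+-\mu_-)t}.$$

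*Proof* On $\mathcal G$ we have $y=-iP^{-1}Tu$. Expand $u$ in $P$-orthonormal eigenvectors of $P^{-1}T$. This shows that a circle form $h$ is admissible exactly when $U_h$ contains none of the points $-i\mu'$, where $\mu'$ runs over the eigenvalues.

(i) By complex conjugation we may assume that $T\succeq0$. The point $-i\mu$ lies on $\Gamma_{s_\star}$. Take the open half-plane that contains the foci and is bounded by the tangent at this point.

The function $|w-a|+|w-b|$ has a nonnegative derivative at $-i\mu$ in the direction $-i$. So the half-plane contains no point $-i\mu'$ with $\mu'\ge\mu$. It is therefore admissible, and by (E1) its factor is $\psi(s_\star)$.

By (E2), an eigenvector $u$ for $\mu$, together with $y=-i\mu u$, becomes a witness at level $\psi(s_\star)$ after normalization. Lemma 2.2 gives equality.

(ii) The half-plane $\operatorname{Re}w>0$ is admissible and has $s(h)=s_0$. For the converse, combine eigenvectors for $\mu_-$ and $\mu_+$ to obtain a vector $u$ with

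$$\|u\|_P=1,\qquad u^*Tu=0,\qquad \|P^{-1}Tu\|_P^2=\eta .$$

If $T$ is singular, take a null vector. After normalization, the triple (2.7) is a positive multiple of

$$\Big(1,\ -\frac{a+b}{b-a},\ \frac{(a+b)^2+4\eta}{(b-a)^2}\Big).$$

Its second entry is $-\sqrt{1+s_0^2}$. Its third entry is at most $1+2s_0^2$, because $\eta\le ab$. By (E2) we have a witness at level $\psi(s_0)$.

(iii) Let $h$ be admissible. Apply a Möbius map that sends $-i\mu_-$ and $-i\mu_+$ to $0$ and $\infty$. The image of $U_h$ is a disc or half-plane that misses $0$, so it lies in a half-plane bounded by a line through $0$. Hence $U_h\subset U_{h'}$ for a form $h'$ that vanishes at both points. By Lemma 2.1, $s(h)\le s(h')$.

Up to a positive multiple, the forms that vanish at both points are

$$h_\varphi(w)=\frac{2\sin\varphi}{\mu_+-\mu_-}\big(|w|^2+(\mu_++\mu_-)\operatorname{Im}w-\eta\big)-2\cos\varphi\operatorname{Re}w .$$

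They satisfy $|c|^2-\varepsilon\beta=1$, and $-h_\varphi(t)=2t\cos(\varphi-\varphi_t)/\cos\varphi_t$ for $t>0$. Therefore

$$s(h_\varphi)^2=s_0^2\,\frac{\cos(\varphi-\varphi_a)\cos(\varphi-\varphi_b)}{\cos\varphi_a\cos\varphi_b}.$$

Among the forms that are negative at $a$ and $b$, the unique maximizer is $\varphi=(\varphi_a+\varphi_b)/2$, and the maximum is $s_\star^2$. This angle is positive, since

$$\tan\varphi_a+\tan\varphi_b=\frac{(a+b)(\eta-ab)}{ab(\mu_+-\mu_-)}>0 .$$

So the maximizer has $\varepsilon>0$. It is admissible, because $h_\varphi(-i\mu')=\varepsilon(\mu'-\mu_-)(\mu'-\mu_+)\ge0$ at every eigenvalue $\mu'$. Comparison with $\varphi=0$ gives $s_\star>s_0$. ∎

The half-plane $\operatorname{Re}w>0$ is admissible for every symmetric $T$ and needs no information on its spectrum. It gives

$$\zeta_1=\sqrt{ab},\qquad \omega_{10}=1+\rho,\qquad \omega_{11}=1-\rho,\qquad \rho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.$$

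The leading block in (2.3) is then $P+(ab)^{-1}TP^{-1}T$. For diagonal $P$ it can be formed explicitly from the entries of $T$.

The next theorem approximates $T$ as well.

**Theorem 2.6** *Let $P,Q\succeq0$ be nonzero with $P+Q\succ0$, and let*

$$a_1P\preceq W\preceq b_1P,\qquad a_2Q\preceq T\preceq b_2Q,\qquad 0<a_j<b_j .$$

*Put $\kappa_j=b_j/a_j$ and $\chi_j=(\kappa_j-1)/(2\sqrt{\kappa_j})$. Then there is an admissible family with factor*

$$\rho=\frac{\chi}{1+\sqrt{1+\chi^2}},\qquad \chi=\sqrt{\chi_1^2+\chi_2^2}.\tag{2.15}$$

*Put $\ell_j=2a_jb_j/(a_j+b_j)$ and $\tau=\ell_1\chi_2/(\ell_2\chi_1)$. If $Q-\tau P$ is singular, then $\rho_\star=\rho$.*

*Proof* Here $\mathscr B=0$, $R_1=P$ and $R_2=Q$. Choose $\vartheta\in(0,\pi/2)$ with $\tan\vartheta=\chi_2/\chi_1$, and let

$$h_j(v,w)=-2\operatorname{Re}(e^{-i\vartheta}z_j\bar vw).$$

The sum in (2.5) vanishes on $\mathcal G$. By (2.4), $s(h_1)=\cos\vartheta/\chi_1$ and $s(h_2)=\sin\vartheta/\chi_2$. Both equal $1/\chi$, which gives (2.15).

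By (E1), the boundary of $U_{h_j}$ touches the ellipse $\Gamma_{1/\chi}$ with foci $a_j,b_j$ at a point $p_j$. By the reflection property of the ellipse, $p_j$ divides the segment between the projections of the foci onto the tangent in the ratio $a_j:b_j$. Hence

$$e^{-i\vartheta}p_1=-i\ell_1\sin\vartheta,\qquad ie^{-i\vartheta}p_2=i\ell_2\cos\vartheta,$$

and so $p_1+i\tau p_2=0$. If $Qu=\tau Pu$ with $u\neq0$, then $(u,p_1u,p_2u)\in\mathcal G$. By (E2) this gives a witness at level $\rho$, and Lemma 2.2 completes the proof. ∎

## 3 Krylov subspace and other acceleration

Zhang and Zheng accelerate PS by GMRES. We show that no such device improves $\rho_\star$ in the worst case.

An *algorithm* is given $f$ and the known data in (1.3). It may use randomness and any amount of exact computation. In each *round* it chooses at most $r$ complex vectors and receives their products with $W$ and $T$. Its choices are measurable functions of its random seed and of what it has seen.

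This model includes block and flexible Krylov methods, products with $\mathscr A^*$, and every preconditioner formed from the known matrices. It excludes solves with matrices that contain the unknown $D_j$. One BPS step uses one round with $r=2$.

**Theorem 3.1** *Suppose that all matrices in $\bigcup_m\mathcal C_m$ are nonsingular. Let $N,r\ge1$ and $0<\epsilon<1$. Then there is an $m$ with the following property. For every algorithm that uses at most $N$ rounds, there are $\mathscr A\in\mathcal C_m$ and $f\neq0$ such that, with probability at least $1-\epsilon$, the output $\hat u$ satisfies*

$$\|\hat u-\mathscr A^{-1}f\|\ge(1-\epsilon)\,\rho_\star^{\,N+1}\,\|\mathscr A^{-1}f\|.$$

*Proof* By Theorem 2.4, $\rho:=\rho_\star<1$. We may assume that $\rho>0$ and that the intervals are normalized. Lemmas 2.2 and 2.3 supply $d$, $F_j$ and $u_0$.

*Step 1: a chain.* Let $L>2N+2$. Let $S$ be the shift on $\mathbb R^{L+1}$ given by $(Sx)_k=x_{k+1}$ for $0\le k<L$ and $(Sx)_L=0$. Put

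$$\tilde D_j=F_j\otimes S+F_j^T\otimes S^T,\qquad \tilde u=u_0\otimes(1,\rho,\dots,\rho^L)^T .$$

By (2.10), the $\tilde D_j$ define a matrix $\tilde{\mathscr A}\in\mathcal C_p$ with $p=2d(L+1)$.

Regard $\mathbb R^p$ as the sum of $L+1$ *sites*, numbered $0,\dots,L$, each of dimension $2d$. Let $\mathcal U_k$ be the sum of the sites with index at most $k$ or at least $L-k$. By (2.9), $\tilde{\mathscr A}\tilde u$ vanishes at all interior sites. Hence it lies in $\mathbb C^n\otimes\mathcal U_0$.

View $\tilde D_j$ as an $n\times n$ array of real $p\times p$ blocks. Each block $G$ couples only neighbouring sites, so $G\,\mathcal U_k\subset\mathcal U_{k+1}$.

*Step 2: a random rotation.* Let $m=pm'$, and let $O$ be a Haar distributed orthogonal matrix on $\mathbb R^m=\mathbb R^p\otimes\mathbb R^{m'}$. With $e_1$ the first unit vector of $\mathbb R^{m'}$, set

$$\mathscr A=(I_n\otimes O)(\tilde{\mathscr A}\otimes I_{m'})(I_n\otimes O)^T,\qquad u_\star=(I_n\otimes O)(\tilde u\otimes e_1),\qquad f=\mathscr Au_\star .$$

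The known matrices commute with $I_n\otimes O$, so $\mathscr A\in\mathcal C_m$.

Fix the seed of the algorithm. A vector in $\mathbb C^n\otimes\mathbb R^m$ has $2n$ real *rows* in $\mathbb R^m$, counting real and imaginary parts separately. We expose $O$ on a growing subspace $Z\subset\mathbb R^m$. Initially $Z=\mathcal U_0\otimes e_1$, which determines $f$. In each round we do two things.

1. For each row $x$ of each submitted vector, expose $O^Tx$ and add it to $Z$.
2. Replace $Z$ by $Z+\sum_G(G\otimes I_{m'})Z$, where $G$ runs over the blocks of the $\tilde D_j$, and expose $O$ on this space.

The exposed values determine the answers of the round. At the end, we treat the rows of $\hat u$ as in item 1. At most $\bar r=2n(rN+1)$ rows are treated in all.

Every exposure is made at vectors determined by earlier exposures. Conditionally on the past, $O$ is therefore uniformly distributed among the orthogonal matrices with the given restriction to $Z$. So in item 1, either $Z$ does not change, or it gains a uniformly distributed direction in $Z^\perp$.

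On an enlarged probability space, this direction can be written as the normalized projection onto $Z^\perp$ of a standard Gaussian vector $g\in\mathbb R^m$ that is independent of the past. We draw such a vector even when it is not needed. This gives independent standard Gaussian vectors $g_1,\dots,g_{\bar r}$, and each use of item 1 enlarges $Z$ at most to $Z+\mathbb Rg_k$.

Regard each $g_k$ as a $p\times m'$ matrix, and let $\mathcal F\subset\mathbb R^{m'}$ be the span of the rows of all these matrices. The space $\mathbb R^p\otimes\mathcal F$ contains every $g_k$ and is invariant under every $G\otimes I_{m'}$. By induction over the rounds, the final space satisfies

$$Z\subset\mathcal U_N\otimes\mathbb R^{m'}+\mathbb R^p\otimes\mathcal F .$$

*Step 3: the error.* The vector $(I_n\otimes O)^T\hat u$ has its rows in $Z$. It is therefore orthogonal to $\mathbb C^n\otimes\mathcal U_N^\perp\otimes\mathcal F^\perp$. Projecting the rotated error onto this space gives

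$$\frac{\|\hat u-u_\star\|^2}{\|u_\star\|^2}\ge\frac{\sum_{k=N+1}^{L-N-1}\rho^{2k}}{\sum_{k=0}^{L}\rho^{2k}}\,\big(1-\|\Pi_{\mathcal F}e_1\|^2\big),$$

where $\Pi_{\mathcal F}$ is the orthogonal projector onto $\mathcal F$.

Choose $L$ so that the first factor is at least $(1-\epsilon)\rho^{2N+2}$. The law of $\mathcal F$ is rotation invariant and $\dim\mathcal F\le p\bar r$. Hence $\mathbb E\|\Pi_{\mathcal F}e_1\|^2\le p\bar r/m'$. Choose $m'\ge p\bar r/\epsilon^2$. By Markov's inequality, the second factor is at least $1-\epsilon$ with probability at least $1-\epsilon$.

This holds for every seed. By Fubini's theorem, some fixed $O$ gives the asserted probability over the seed. ∎

By (2.11), BPS achieves every factor above $\rho_\star$ with a constant independent of the dimension. Together with Theorem 3.1, this identifies $\rho_\star$ as the optimal worst-case factor per round on $\bigcup_m\mathcal C_m$.

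## 4 Model problems

The values below are evaluations of the formulas in Sect. 2. No computer experiments are reported.

*Example 4.1* Discretize $-\nabla\cdot(c_1\nabla u)+i\omega c_2u=f$ on a rectangle by the five-point scheme on a uniform grid, with Dirichlet conditions. Let $\omega>0$ and $0<a_j\le c_j(x)\le b_j$. Take for $P$ the discrete negative Laplacian, and put $Q=\omega I$.

Each solve with $\mathscr M$ can be done by fast sine transforms. By Theorem 2.6, the factor is bounded independently of the mesh, the frequency and the smoothness of the coefficients. If both contrasts $b_j/a_j$ equal $4$, then (2.15) gives $\rho\approx0.432$.

*Example 4.2* Let $P=I$, let the eigenvalues of $W$ lie in $[1,100]$, and let $T$ be known. The HSS bound is $9/11\approx0.818$, and HSS needs a shifted solve with $W$ in every step. Theorem 2.5 gives the following optimal factors without such solves.

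| Spectrum of $T$ | Case | $\rho_\star$ |
|---|---|---|
| indefinite, eigenvalues nearest to zero $\pm10$ | (ii) | $0.818$ |
| indefinite, eigenvalues nearest to zero $\pm30$ | (iii) | $0.718$ |
| positive definite, least eigenvalue $30$ | (i) | $0.439$ |

For $\mu_\pm=\pm\mu$, the formula in (iii) reduces to $s_\star=(ab+\mu^2)/((b-a)\mu)$. A symmetric gap in the spectrum of $T$ thus improves the worst case only when $\mu>\sqrt{ab}$.

## 5 Conclusions

The BPS iteration forms its subsystems from two-sided bounds on $W$ and $T$. It can be made to converge on the resulting classes $\mathcal C_m$ exactly when they contain no singular matrix. In that case, the infimum of its factors equals the optimal worst-case factor of all algorithms that reach the unknown parts only through products. This infimum is explicit and attained when $T$ is known and $W$ is spectrally equivalent to a known positive definite matrix.

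The optimality statement counts rounds of products, in exact arithmetic and in sufficiently large dimension. It does not compare operation counts, and it does not cover methods that solve with the unknown parts themselves.
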